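\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib,chngcntr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\veps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\gap}{gap}

\title{Exact Coordinate Descent for Penalized Quantile Regression Is Statistically Optimal Despite Its Bad Fixed Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimizing the absolute or quantile loss exactly in one coefficient at a time is an algorithm that goes back to Edgeworth. The loss is neither smooth nor separable, so the algorithm can stall, and no error bound has been available for its output. We prove one for well-conditioned Gaussian designs and for designs with independent subgaussian coordinates, allowing heavy-tailed and heteroscedastic errors. In an $s$-sparse model, the pathwise algorithm with the lasso penalty comes within $s/n$ of the exact minimizer, up to logarithmic factors, in polylogarithmically many sweeps. It attains the statistical rate $\sqrt{s\log(np)/n}$ whenever $n$ exceeds $s$ by a polylogarithmic factor. No smoothing, perturbation or step size is used. This cannot be deduced from the fixed points of the algorithm. Some of them miss the statistical rate once $s$ is beyond $\sqrt n$, and some are inconsistent once $s$ is beyond $n^{2/3}$. The proof shows that the iterates avoid them. We also treat the unpenalized problem and obtain the oracle rate for the SCAD and MCP penalties.
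\end{abstract}

\section{Introduction}

Suppose that $n$ observations follow the linear quantile model
\[
y_i=\beta_0^*+x_i^\top\beta^*+\veps_i,\qquad \PP(\veps_i\le 0\mid x_i)=\tau .
\]
There are $p$ covariates, possibly many more than $n$, and fewer than $s$ of them have nonzero coefficients. Write $z_i=(1,x_i^\top)^\top$, $\theta=(\beta_0,\beta^\top)^\top$ and $r_i(\theta)=y_i-z_i^\top\theta$, with coordinates indexed by $0,\ldots,p$. The lasso penalized version of the estimator of \citet{kb} minimizes
\begin{equation}\label{obj}
F_\lambda(\theta)=\ell(\theta)+\lambda\|\beta\|_1,\qquad
\ell(\theta)=\frac1n\sum_i\rho_\tau(r_i(\theta)),
\end{equation}
where $\rho_\tau(u)=u\psi(u)$ and $\psi(u)=\tau-I(u<0)$. Put $L=\log(np)$. With $\lambda$ of order $\sqrt{L/n}$, the minimizer has error of order $\sqrt{sL/n}$ \citep{bc}. This is the minimax order when $L$ is comparable to $\log(p/s)$.

For least squares, lasso paths are usually computed by coordinate descent with warm starts \citep{fhht}. The method converges because the nonsmooth part of the objective is separable \citep{tseng}. It is just as easy to run on \eqref{obj}, since each one-dimensional problem is solved exactly by a weighted quantile. For median regression without a penalty this is the algorithm of \citet{edge}. \citet{wl} applied it to the lasso and found its cyclic and greedy forms accurate in simulations. \citet{pw} placed the same update inside a majorization loop to obtain the QICD algorithm for nonconvex penalties.

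The quantile loss, however, is not separable, and \citet{la} gave five data points on which the algorithm stops short of the minimum. \citet{yh} pointed out that the method of Wu and Lange came with no guarantee, and they applied coordinate descent to a Huber approximation of the loss instead. Convolution smoothing has since been used for a similar purpose \citep{twz}. Recent work has returned to exact updates. \citet{kimb} add random perturbations to keep the iterates from getting stuck. \citet{nk} prove convergence under the regularity condition of \citet{tseng}, which amounts to assuming that the algorithm has no bad fixed points. To our knowledge, it has remained open whether the estimate returned by the plain algorithm is accurate.

We answer this question for random designs. The main result, Theorem~\ref{thm:path}, shows that after polylogarithmically many sweeps the algorithm is within
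\[
\frac{s}{n}\,\mathrm{polylog}(np)
\]
of the exact minimizer, at every point of a geometric grid of $\lambda$ values. Up to logarithms, this is the square of the statistical error. The sample size condition is $n\ge s\,\mathrm{polylog}(np)$, which no method can improve by more than logarithmic factors. On the other hand, Theorem~\ref{thm:bad} shows that the algorithm has fixed points on the true support with error of order $\min\{1,s^{3/2}/(n\sqrt L)\}$. Beyond $s\approx\sqrt n$, its success is therefore a property of the trajectory.

The proof rests on two facts. First, a short sequence of exact coordinate updates cannot make many residuals extremely small at the same time. Second, away from such clusters of residuals, the scores seen during a sweep behave like the partial derivatives of a smooth function.

Section~\ref{sec:main} describes the algorithm, its bad fixed points and its convergence. Section~\ref{sec:nonconvex} treats nonconvex penalties. Section~\ref{sec:key} states the estimates behind these results, and Section~\ref{sec:disc} discusses their limits. All proofs are in the appendices.

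\section{Exact Coordinate Descent for Penalized Quantile Regression}\label{sec:main}

\subsection{Background on Coordinatewise Minima}

\begin{definition}
A point $\theta$ is a \emph{strict coordinatewise minimizer} of $F$ if $F(\theta+ue_j)>F(\theta)$ for every coordinate vector $e_j$ and every $u\ne0$.
\end{definition}

Exact coordinate descent cannot leave such a point, in whatever order it visits the coordinates. These points can be poor estimates even in the simplest model. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm.

\begin{theorem}\label{thm:bad}
Let $x_i\sim N(0,I_p)$ and $\veps_i\sim N(0,1)$ all be independent, and let $\tau=1/2$ and $\lambda\ge0$. Fix a set $J\subset\{1,\ldots,p\}$ of size $k$ that contains $\supp\beta^*$. There are absolute constants $c,C>0$ such that, if
\[
C(n\lambda+\sqrt{nL})\le k\le cn,
\]
then with probability at least $1-C/n$ the function $F_\lambda$ has a strict coordinatewise minimizer $\theta$ with $\supp\beta\subset J$ and
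\[
\|\theta-\theta^*\|\ge c\min\Big\{1,\frac{k^{3/2}}{n\sqrt L}\Big\}.
\]
\end{theorem}

Take $J$ to be the true support and $\lambda$ of order $\sqrt{L/n}$. The error is of larger order than $\sqrt{sL/n}$ when $L\sqrt n\ll s\ll n/L$. It does not even tend to zero when $s\ge n^{2/3}L^{1/3}$.

\subsection{Algorithm}

\subsubsection{Description}

It is convenient to allow weights $w_j\ge0$, with $w_0=0$, and to write
\[
F_w(\theta)=\ell(\theta)+\sum_{j}w_j|\theta_j|.
\]
As a function of $\theta_j$ alone, $F_w$ is convex and piecewise linear. Its minimum is attained at a kink, which weighted selection finds in $O(n)$ operations. An \emph{exact update} of coordinate $j$ minimizes $F_w$ over $\theta_j$, either by keeping the current value or by making one of two \emph{moves}:
\begin{enumerate}[(i)]
\item a \emph{pivot} on some row $i$, which sets $\theta_j\leftarrow\theta_j+r_i(\theta)/z_{ij}$ and makes $r_i$ zero;
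\item a \emph{reset}, which sets $\theta_j\leftarrow0$.
\end{enumerate}
Ties among these choices may be broken arbitrarily. A \emph{sweep} updates the intercept and then each slope once. The order of the slopes is arbitrary. It may be cyclic or random, and it may depend on the data.

\subsubsection{Convergence}

We assume that the pairs $(x_i,y_i)$ are i.i.d.\ and that the following conditions hold for some $\kappa\ge1$.
\begin{enumerate}[({A}1)]
\item Either $x_i\sim N(0,\Sigma)$ and the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$, or $x_i$ has independent coordinates with mean zero, variance one, densities bounded by $\kappa$, and $\E e^{ux_{ij}}\le e^{\kappa u^2/2}$ for all $u$.
\item The conditional $\tau$-quantile of $\veps_i$ given $x_i$ is zero. The conditional density satisfies $f_0(|u|)\le f(u\mid x)\le\kappa$ for a positive nonincreasing function $f_0$.
\item $\|\theta^*\|\le\kappa$, and $S=\{0\}\cup\supp\beta^*$ has at most $s$ elements.
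\end{enumerate}
The errors need not have any moments. The letters $c$ and $C$ denote positive constants that depend only on $\kappa$ and $f_0$ and may change from place to place. ``With high probability'' means with probability at least $1-C/n$.

We begin with Edgeworth's original setting.

\begin{theorem}\label{thm:unpen}
Assume (A1)--(A3) and $n\ge CpL$. With high probability, the following holds for every starting point in the lattice $(np)^{-4}\mathbb Z^{p+1}$ of norm at most $\kappa$, and in particular for the origin. After $CL^3$ sweeps for the unpenalized loss $\ell$, every later iterate $\theta$ and every minimizer $\widehat\theta$ of $\ell$ satisfy
\[
\|\theta-\widehat\theta\|\le C\,\frac{pL^{11/2}}{n}.
\]
\end{theorem}

The starting point may depend on the data. Thus if a bad fixed point of norm at most $\kappa$ is rounded to $O(\log n)$ digits, the algorithm escapes from it.

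\subsubsection{Pathwise Optimization}

The pathwise algorithm starts with $\beta=0$ and with $\beta_0$ equal to the order statistic $y_{(\lceil n\tau\rceil)}$. It uses a grid $\lambda_1\ge\cdots\ge\lambda_M$, where $\lambda_1$ is large enough that the starting point minimizes $F_{\lambda_1}$. The value $\lambda_1=\max_jn^{-1}\sum_i|x_{ij}|$ is always large enough. At each $\lambda_l$ the algorithm runs sweeps for $F_{\lambda_l}$ from the preceding output and returns $\widetilde\theta_l$.

\begin{theorem}\label{thm:path}
Assume (A1)--(A3). Let $K$ be a positive integer with $n\ge CK^2sL^8$, and put
\[
\zeta=\frac{KsL^{9/2}}{n}.
\]
With high probability, the following holds for every grid with $\lambda_{l+1}\ge\lambda_l/2$ and $\lambda_M\ge C\sqrt{L/n}$, and every run that makes at least $CL^3$ sweeps at each grid point and at most $K$ sweeps in total.
\begin{enumerate}[(i)]
\item Every iterate has at most $CsL^2$ nonzero coefficients.
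\item For every $l$ and every minimizer $\widehat\theta_l$ of $F_{\lambda_l}$,
\[
\|\widetilde\theta_l-\widehat\theta_l\|\le C\zeta,\qquad
F_{\lambda_l}(\widetilde\theta_l)-F_{\lambda_l}(\widehat\theta_l)\le C\zeta^2 .
\]
\item For every $l$, $\|\widetilde\theta_l-\theta^*\|\le C\lambda_l\sqrt s$.
\end{enumerate}
Parts (ii) and (iii) also hold with $\widetilde\theta_l$ replaced by any point where $F_{\lambda_l}$ is no larger. They therefore hold after any number of further sweeps at $\lambda_l$, and at all limit points of those sweeps.
\end{theorem}

A grid with a fixed ratio reaches $\lambda_M\asymp\sqrt{L/n}$ in $O(L)$ steps, so we may take $K=O(L^4)$. If $n\ge CsL^{16}$, the algorithm then attains the rate $\sqrt{sL/n}$ in $O(npL^4)$ operations. For example, let $s\approx n^{0.7}$ and $p=n^2$ in the model of Theorem~\ref{thm:bad}. There are fixed points on the true support whose error is bounded away from zero. Yet, up to logarithms, the output is within $n^{-0.15}$ of $\theta^*$ and within $n^{-0.3}$ of the exact minimizer.

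\subsection{Comparison with Existing Guarantees}

\begin{itemize}
\item The theorems of \citet{tseng} and \citet{nk} need coordinatewise minima to be stationary. Theorem~\ref{thm:bad} shows that this fails for Gaussian designs. Theorems~\ref{thm:unpen} and \ref{thm:path} make no such assumption and give rates.
\item \citet{yh} and \citet{twz} minimize a smoothed objective, which requires a smoothing parameter. Here the objective is \eqref{obj} itself. The Huber approximation of \citet{yh} appears only in the proof.
\item \citet{cftz} show that subgradient methods with a suitable constant step size reach optimization error $O(p\log n/n)$, and they give a sparse analogue. Their designs are more general and their logarithmic factors smaller. For those methods a large subgradient produces a long step by construction. Under exact minimization a few kinks can make the step arbitrarily short while the subgradient stays large, and this is the difficulty resolved here.
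\end{itemize}

\section{Exact Coordinate Descent for Nonconvex Penalties}\label{sec:nonconvex}

The derivative $p'_{\lambda}$ of the SCAD or MCP penalty with concavity parameter $a$ satisfies
\begin{equation}\label{pen}
0\le p'_\lambda\le\lambda,\qquad p_\lambda'(u)\ge\lambda/2\ \text{ for } 0\le u\le a\lambda/2,\qquad p'_\lambda(u)=0\ \text{ for } u\ge a\lambda .
\end{equation}
A \emph{majorization step} of QICD \citep{pw} sets $w_j=p'_\lambda(|\beta_j|)$ at the current point and then runs sweeps for $F_w$. We start these steps from the output of the lasso path at $\lambda=\lambda_M$. Define the score
\[
G(\theta)=\frac1n\sum_iz_i\psi(r_i(\theta)),
\]
so that $-G(\theta)$ is a subgradient of $\ell$ at $\theta$.

\begin{theorem}\label{thm:qicd}
In the setting of Theorem~\ref{thm:path}, suppose that \eqref{pen} holds with $a\ge C$, that $\lambda\sqrt s\le c$, and that every nonzero $|\beta_j^*|$ is at least $2a\lambda$. Follow the lasso path by at least $CL$ majorization steps of at least $CL^3$ sweeps each, with at most $K$ sweeps altogether. With high probability the output satisfies
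\[
\|\widetilde\theta-\theta^*\|\le C\big(\|G_S(\theta^*)\|+\zeta\big).
\]
\end{theorem}

Since $\E\|G_S(\theta^*)\|^2\le\kappa s/n$, this is the oracle rate $\sqrt{s/n}$ when $K=O(L^4)$ and $n\ge CsL^{17}$.

\section{Residuals and Scores Along the Iterations}\label{sec:key}

Let $\cB=\{\theta:\|\theta-\theta^*\|\le R\}$, where the constant $R\ge2\kappa$ is chosen in Appendix~C. Fix positive integers $d$ and $K$ with $dL\le cn$ and $K\le n$. Constants do not depend on $d$ or $K$. Let $\Theta_d$ be the set of points of $\cB$ with at most $d$ nonzero slopes, and put
\[
t_d=\frac{dL}{n},\qquad \zeta_d=KL^{3/2}t_d,\qquad B_b=2^{b+2}L,\qquad\gamma_b=e^{-B_b}\quad(b=0,1,\ldots).
\]

The fixed points in Theorem~\ref{thm:bad} are held in place by many zero residuals. The next definition excludes such clusters at every scale.

\begin{definition}
A point $\theta$ is \emph{$Q$-dispersed} if $\#\{i:|r_i(\theta)|\le\gamma_b\}\le1+Q/B_b$ for all $b\ge0$.
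\end{definition}

In particular, a dispersed point has at most one zero residual.

\begin{proposition}\label{prop:disp}
Let $Q=CK^2dL$. With high probability, the following holds. Start at any point of $\Theta_d\cap\gamma_0\mathbb Z^{p+1}$ and make at most $K(d+1)$ moves, at most $K$ on each coordinate, without leaving $\cB$. Then the point reached is $Q$-dispersed.
\end{proposition}

For a fixed list of moves, the residual vector is an affine function of $y$. We show that, after one row is deleted, this map does not compress volume too much. A union bound over lists, as in the smoothed analysis of local search \citep{er}, completes the argument.

During a sweep each score is balanced at a different point, and later moves disturb it. We need to bound the total disturbance.

\begin{definition}
A \emph{staircase} consists of distinct slope indices $j_1,\ldots,j_m$, with $m\le d$, and points $\theta^0,\ldots,\theta^m\in\cB$ supported in $\{0,j_1,\ldots,j_m\}$ such that $\theta^k-\theta^{k-1}=\delta_ke_{j_k}$. Any of the $\delta_k$ may be zero. We write $\delta=(\delta_1,\ldots,\delta_m)$ and $r_i^k=r_i(\theta^k)$.
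\end{definition}

\begin{proposition}\label{prop:score}
Let $Q$ be as in Proposition~\ref{prop:disp}. With high probability, every staircase whose points are $Q$-dispersed satisfies
\[
\Big(\sum_{k=1}^m\{G_{j_k}(\theta^k)-G_{j_k}(\theta^m)\}^2\Big)^{1/2}\le C(L\|\delta\|+\zeta_d).
\]
\end{proposition}

Bounding the terms one at a time would give $C\sqrt d(\|\delta\|+t_d)$, and with it the exponent $3/2$ of Theorem~\ref{thm:bad}. To remove the factor $\sqrt d$, we split the sum into a forward and a backward martingale, in the spirit of \citet{lz}. We then write $\psi$ as a telescoping sum of Huber scores with thresholds $\gamma_b$. At level $b$ the union bound has exponent of order $dB_b$, while dispersion leaves only $O(Q/B_b)$ rows contributing at each step. The product of these two quantities does not depend on $b$.

The last estimate shows that a long sweep lowers the objective. Let
\[
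\chi(u,u')=\min(|u|,|u'|)\,I(uu'<0).
\]

\begin{proposition}\label{prop:decr}
With high probability, every staircase satisfies
\[
\|\delta\|^2\le\frac Cn\sum_i\sum_{k=1}^m\chi(r_i^{k-1},r_i^k)+CL^4t_d^2 .
\]
\end{proposition}

Given these propositions, the remaining argument follows a pattern known for smooth losses. It combines sufficient decrease with an error bound \citep{lt}, maintains sparsity by warm starts \citep{zlz}, and uses multistage convex relaxation for nonconvex penalties \citep{zhang,flsz}.

\section{Discussions}\label{sec:disc}

Under (A1)--(A3), exact coordinate descent attains the statistical rate over the whole range of sparsity where consistent estimation is possible, up to logarithmic factors. We do not claim that it converges to the exact minimizer, and we have not proved that the optimization error $s/n$ is sharp. The logarithmic exponents are large and have not been optimized, so the bounds should be read as asymptotic.

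The results assume exact arithmetic. The bound in Theorem~\ref{thm:path} grows with $K$, so it does not cover running to the limit at one $\lambda$ before passing to the next. Greedy rules that revisit a coordinate within a sweep are not covered. Neither is the elastic net, whose updates need not end at a kink.

\appendix
\section*{Appendices}
\renewcommand{\thesubsection}{\Alph{subsection}}
\counterwithin{theorem}{subsection}
\counterwithin{equation}{subsection}

\subsection{Background on Random Designs and Polynomials}

We may assume $n\ge C$, since otherwise the probability bounds are vacuous. Under (A1), $z_i^\top u$ has subgaussian norm at most $C\|u\|$ and second moment at least $\|u\|^2/\kappa$. The variables $z_{ij}\psi(\veps_i)$ are centered and subgaussian. Hence with high probability
\begin{equation}\label{basic}
\max_{i,j}|z_{ij}|\le C\sqrt L,\qquad\|G(\theta^*)\|_\infty\le C\sqrt{L/n}.
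\end{equation}
Every high probability event below is intersected with \eqref{basic}.

Besides routine subgaussian estimates \citep{versh}, we use three standard inequalities \citep{blm}. Here $\E_n$ is the average over $n$ i.i.d.\ observations, and the $\sigma_i$ are independent random signs.
\begin{enumerate}[({T}1)]
\item If $g$ is $1$-Lipschitz with $g(0)=0$ and $Y$ is a random vector, then
\[
\E\sup_{\|u\|_1\le q}|(\E_n-\E)g(u^\top Y)|\le4q\,\E\Big\|\frac1n\sum_i\sigma_iY_i\Big\|_\infty .
\]
\item For a class of functions with values in $[0,1]$ and variances at most $v$, the supremum $Z$ of $|(\E_n-\E)g|$ satisfies $Z\le2\E Z+C\sqrt{vH/n}+CH/n$ with probability at least $1-e^{-H}$.
\item If $Y\ge0$, then $\PP(\E_nY\le\E Y/2)\le\exp\{-n(\E Y)^2/(8\E Y^2)\}$.
\end{enumerate}

For $\gamma\le\gamma_0=(np)^{-4}$, the \emph{$\gamma$-rounding} of a vector moves each coordinate toward zero to a multiple of $\gamma^3$. If $\theta$ has at most $d+1$ nonzero entries, then on \eqref{basic} rounding changes both $\theta$ and each $z_i^\top\theta$ by at most $\gamma^2$. The points of $\Theta_d$ have at most $\exp\{Cd\log(1/\gamma)\}$ distinct roundings. The same count applies to unit vectors with at most $d+1$ nonzero entries. It also applies to staircases, which are determined by their ordered indices and two endpoints. A rounded staircase is a staircase in the ball of radius $R+1$.

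The next two lemmas are of a familiar type; see \citet{bc} and \citet{cftz} for related bounds.

\begin{lemma}\label{lem:incr}
With high probability, for all $\theta,\theta'\in\Theta_d$ and all unit vectors $u$ with at most $d+1$ nonzero entries,
\[
\frac1n\sum_i(1+|z_i^\top u|)\,I\big(|r_i(\theta)|\le|z_i^\top(\theta'-\theta)|+\gamma_0\big)\le C(\|\theta'-\theta\|+t_d).
\]
In particular, $\|G_J(\theta')-G_J(\theta)\|\le C(\|\theta'-\theta\|+t_d)$ whenever $|J|\le d+1$.
\end{lemma}

\begin{proof}
After $\gamma_0$-rounding $\theta$, $\theta'$ and $u$, the original summand is at most
\[
Y_i=(2+|z_i^\top u|)\,I\big(|r_i(\theta)|\le|z_i^\top(\theta'-\theta)|+2\gamma_0\big).
\]
For a fixed rounded triple, conditioning on $x_i$ gives
\[
\E e^{Y_i}\le1+2\kappa\,\E\big[e^{2+|z_i^\top u|}(|z_i^\top(\theta'-\theta)|+2\gamma_0)\big]\le1+C(\|\theta'-\theta\|+\gamma_0).
\]
Apply Markov's inequality to $\exp(\sum_iY_i)$ and take a union bound over the $e^{CdL}$ triples. The last assertion follows because the indicator equals one whenever $\psi(r_i(\theta))\ne\psi(r_i(\theta'))$.
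\end{proof}

Define the Bregman divergence
\[
D(\theta',\theta)=\ell(\theta')-\ell(\theta)+G(\theta)^\top(\theta'-\theta)
=\frac1n\sum_i|r_i(\theta')|\,I\{\psi(r_i(\theta'))\ne\psi(r_i(\theta))\}.
\]

\begin{lemma}\label{lem:rsc}
With high probability, for all $\theta\in\Theta_d\cup\{\theta^*\}$ and all $\Delta\in\R^{p+1}$, with $t=\|\Delta\|$,
\begin{equation}\label{rsc}
D(\theta+\Delta,\theta)\ge c\min(t,t^2)-C\sqrt{L\min(t,1)/n}\,\|\Delta\|_1-Ct_d^2 .
\end{equation}
For $\theta=\theta^*$ the constants do not depend on $R$. If moreover $\theta+\Delta\in\cB$ and $|J|\le d+1$, then
\begin{equation}\label{rsc2}
D(\theta+\Delta,\theta)\ge ct^2-C\sqrt{L/n}\,\|\Delta_{J^c}\|_1-Ct_d^2 .
\end{equation}
\end{lemma}

\begin{proof}
By the Paley--Zygmund inequality, there is a constant $\alpha\in(0,1)$ with $\PP(|z_i^\top u|\ge2\alpha)\ge\alpha$ for all unit $u$. Fix a number $t'\in[C't_d,1]$ of the form $2^{-k}$ and a $\gamma_0$-rounded point $\bar\theta$, with residuals $\bar r_i$. Put
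\[
Y_i=\sgn(\bar r_i)\,z_i\,I(\gamma_0<|\bar r_i|<\alpha t'-\gamma_0),\qquad g(v)=\min\{(v-\alpha)_+,\alpha\}.
\]
If $\theta$ rounds to $\bar\theta$ and $Y_i\ne0$, then $r_i(\theta)$ has the sign of $\bar r_i$ and $|r_i(\theta)|\le\alpha t'$. Hence
\[
D(\theta+t'u,\theta)\ge t'\,\E_ng(u^\top Y).
\]
For $\theta=\theta^*$ we use $\bar\theta=\theta^*$ without rounding. By (A2), for unit $u$,
\[
\E g(u^\top Y)\ge\alpha(\alpha t'-2\gamma_0)\,\E\big[I(|z^\top u|\ge2\alpha)f_0(|z^\top(\bar\theta-\theta^*)|+1)\big]\ge ct'.
\]
Also $\PP(Y_i\ne0\mid x_i)\le Ct'$. Thus the variance of $g(u^\top Y)$ is at most $Ct'$, and Bernstein's inequality gives $\E\|n^{-1}\sum_i\sigma_iY_i\|_\infty\le C\sqrt{t'L/n}$.

Use (T1) with $q=c'\sqrt{nt'/L}$ and (T2) with $H=CdL$, where $c'$ is small and $C'$ is large. A union bound over $\bar\theta$ and $t'$ shows that $D(\theta+t'u,\theta)\ge ct'^2$ for all $\theta$, all such $t'$, and all unit $u$ with $\|u\|_1\le q$.

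Now let $\Delta=tu$, and let $t'$ be the largest number $2^{-k}\le\min(t,1)$. If $t'<C't_d$ or $\|u\|_1>q$, the right side of \eqref{rsc} is nonpositive for large $C$. Otherwise convexity gives $D(\theta+tu,\theta)\ge(t/t')D(\theta+t'u,\theta)\ge ctt'$. This proves \eqref{rsc}. For \eqref{rsc2}, use $t\le2R$, $\|\Delta_J\|_1\le t\sqrt{d+1}$, and Young's inequality $t_d^{1/2}t^{3/2}\le\epsilon t^2+C_\epsilon t_d^2$.
\end{proof}

We also need a small ball bound for polynomials whose exponent depends on the degree in each variable. In the inequality of \citet{cw} it depends on the total degree.

\begin{lemma}\label{lem:poly}
Let $\Pi$ be a nonzero polynomial in the $x_{ij}$ with integer coefficients, total degree at most $T$, and degree at most $K$ in each variable. Then $\E|\Pi|^{-1/(2K)}\le(1+4\kappa)^{T}$.
\end{lemma}

\begin{proof}
Under (A1), each $x_{ij}$ has conditional density at most $\kappa$ given all the other entries. So the conditional expectation of $|x_{ij}-\alpha|^{-1/2}$ is at most $1+4\kappa$ for every complex $\alpha$.

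Suppose $\Pi$ has degree $k\ge1$ in $x_{ij}$, with leading coefficient $\Pi_1$. Then $\Pi_1$ is a nonzero integer polynomial in the other entries, of total degree at most $T-k$. Almost surely $\Pi=\Pi_1\prod_{l\le k}(x_{ij}-\alpha_l)$, where the roots depend only on the other entries. Since $k\le K$, H\"older's inequality gives
\[
\E|\Pi|^{-1/(2K)}\le(1+4\kappa)^{k/K}\,\E|\Pi_1|^{-1/(2K)}.
\]
Repeat until the polynomial is a nonzero integer, whose absolute value is at least one.
\end{proof}

\subsection{Derivation of the Martingale Decomposition}

Fix a nonrandom staircase and consider one observation, omitting its index $i$. Let $x_J=(x_{j_1},\ldots,x_{j_m})^\top$ have covariance matrix $\Gamma$. Let $v=\Gamma^{-1}x_J$, and let $U$ be the strictly upper triangular part of $\Gamma$. Halving the index set repeatedly writes $U$ as a sum of $\lceil\log_2m\rceil$ matrices of norm at most $\|\Gamma\|$. Hence
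\begin{equation}\label{trunc}
\|U\|+\|\Gamma-U\|\le CL .
\end{equation}
This truncation bound also appears in the analysis of cyclic methods for smooth losses \citep{sh}.

For a bounded measurable function $\varphi$ and $1\le k\le m$, define
\begin{align*}
W_k^+&=\varphi(r^k)-\varphi(r^0),&\xi_k^+(\varphi)&=(Uv)_k\,W_k^+,\\
W_k^-&=\varphi(r^k)-\varphi(r^m),&\xi_k^-(\varphi)&=((\Gamma-U)v)_k\,W_k^- .
\end{align*}
Since $x_J=Uv+(\Gamma-U)v$, we have the identity
\begin{equation}\label{decomp}
x_{j_k}\{\psi(r^k)-\psi(r^m)\}=\xi_k^+(\psi)+\xi_k^-(\psi)+(Uv)_k\{\psi(r^0)-\psi(r^m)\}.
\end{equation}

Let $\PP_u^+$ be the law under which $x$ has its usual distribution and $r^0$ is the constant $u$. Define $\PP_u^-$ in the same way with $r^m=u$. Given $x$, both $r^0$ and $r^m$ have densities bounded by $\kappa$. So for every nonnegative function $g$ of the observation,
\begin{equation}\label{dom}
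\E g\le\kappa\int_\R\E_u^\pm g\,du .
\end{equation}

\begin{lemma}\label{lem:mart}
Let $\alpha\in\R^m$ be a unit vector, let $\mu>0$, and put $V^\pm=\sum_k\alpha_k^2(W_k^\pm)^2$. For either sign,
\begin{align}
\E\exp\{\mu\,\alpha^\top\xi^\pm-CL^2\mu^2V^\pm\}&\le1+\kappa\int\PP^\pm_u(W^\pm\ne0)\,du,\label{mgf}\\
\E(\alpha^\top\xi^\pm)^2&\le CL^2\int\E_u^\pm V^\pm\,du.\label{second}
\end{align}
\end{lemma}

\begin{proof}
For the plus sign, write $\Gamma=\Lambda\Lambda^\top$ with $\Lambda$ lower triangular, and put $\omega=\Lambda^{-1}x_J$. In both cases of (A1), the coordinates of $\omega$ are independent, centered and subgaussian, with variance one. Since $v=\Lambda^{-\top}\omega$,
\[
\alpha^\top\xi^+=\sum_l\eta_l\omega_l,\qquad\eta_l=\sum_k(U\Lambda^{-\top})_{kl}\,\alpha_kW_k^+ .
\]
The matrix $U\Lambda^{-\top}$ is strictly upper triangular. Under $\PP_u^+$, the residual $r^k=u-\sum_{l\le k}\delta_lx_{j_l}$ is a function of $\omega_1,\ldots,\omega_k$. So $\eta_l$ is a function of $\omega_1,\ldots,\omega_{l-1}$, and $\sum_l\eta_l\omega_l$ is a martingale transform.

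For the minus sign, take $\Lambda$ upper triangular instead. Then $(\Gamma-U)\Lambda^{-\top}$ is lower triangular. Under $\PP_u^-$, the residual $r^k=u+\sum_{l>k}\delta_lx_{j_l}$ is a function of $\omega_{k+1},\ldots,\omega_m$. The coefficient $\eta_l$ of $\omega_l$ is now a function of $\omega_{l+1},\ldots,\omega_m$, and we have a martingale transform in the reverse order.

In both cases $\|\eta\|^2\le CL^2V^\pm$ by \eqref{trunc}. With \eqref{dom}, this gives \eqref{second}. It also shows that the exponential $\mathcal E$ in \eqref{mgf} has $\E^\pm_u\mathcal E\le1$. Since $\mathcal E=1$ on $\{W^\pm=0\}$, it follows that
\[
\E_u^\pm[\mathcal E\,I(W^\pm\ne0)]\le\PP_u^\pm(W^\pm\ne0).
\]
Applying \eqref{dom} to $\mathcal E\,I(W^\pm\neq0)$ gives \eqref{mgf}.
\end{proof}

\subsection{Proofs}

We prove Theorem~\ref{thm:bad}, then the three propositions, and then the convergence theorems.

\subsubsection*{Proof of Theorem~\ref{thm:bad}.}

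Let $t=c_1\min\{1,k^{3/2}/(n\sqrt L)\}$, with $c_1\in(0,1)$ to be chosen. The constants in the hypothesis are chosen after $c_1$. The hypothesis then makes $k/L$ and $n/k$ as large as we wish, so we may assume $nt\ge100k$. All statements below hold with high probability.

At least $m=\lfloor k/4\rfloor$ rows have $t\le|\veps_i|\le2t$. Let $E$ consist of the first $m$ of them. The Gaussian matrix $X_{EJ}$ is independent of the errors, and its singular values lie in $[\sqrt k/4,2\sqrt k]$. Let $h$ be the minimum norm solution of $X_{EJ}h_J=\veps_E$, extended by zero outside $J$. Then $t/5\le\|h\|\le4t$. By rotation invariance the direction of $h_J$ is uniform, so $\|h\|_\infty\le Ct\sqrt{L/k}$.

Put $\theta=(\beta_0^*,\beta^*+h)$. Its residuals $r_i=\veps_i-x_i^\top h$ vanish on $E$. The one-sided derivatives of $nF_\lambda$ at $\theta$ in the directions $\pm e_j$ are at least
\begin{equation}\label{dirder}
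\frac12\sum_{i\in E}|z_{ij}|-\Big|\sum_{i\notin E}z_{ij}\psi(r_i)\Big|-n\lambda .
\end{equation}
The first term is at least $k/20$ for all $j$.

For $j\ge1$, condition on the errors and on the rows in $E$. The summands in the second term are then independent and subgaussian, with means $-h_j\phi(\veps_i/\|h\|)/\|h\|$, where $\phi$ is the standard normal density. A Chernoff bound gives
\[
\sum_i\frac{\phi(\veps_i/\|h\|)}{\|h\|}\le\frac5t\sum_i\phi\Big(\frac{\veps_i}{4t}\Big)\le Cn .
\]
So the second term has absolute value at most $Cnt\sqrt{L/k}+C\sqrt{nL}\le Cc_1k+C\sqrt{nL}$ for all $j\ge1$. For $j=0$, condition on all the $|\veps_i|$ and on the data in $E$. The remaining residuals are independent and symmetric, so the bound $C\sqrt{nL}$ holds.

These constants $C$ do not depend on $c_1$. For small $c_1$, the hypothesis therefore makes \eqref{dirder} positive for every $j$. By convexity, $\theta$ is a strict coordinatewise minimizer. \qed

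\subsubsection*{Proof of Proposition~\ref{prop:disp}.}

Let $T=K(d+1)$. A \emph{program} is a starting point in $\Theta_d\cap\gamma_0\mathbb Z^{p+1}$ together with a list of at most $T$ instructions, at most $K$ on each coordinate. Each instruction is ``pivot coordinate $j$ on row $i$'' or ``reset coordinate $j$''. There are at most $e^{CTL}$ programs, and they are not random. Fix one.

\emph{Step 1: the final residuals are affine in $y$.} Let the pivots be $(i_1,j_1),\ldots,(i_m,j_m)$, and let $\mathcal P=\{i_1,\ldots,i_m\}$. Call a pivot \emph{live} from the moment it is made until the next instruction on the same coordinate. Define matrices $A\in\R^{m\times m}$, $H\in\R^{n\times m}$ and $P\in\R^{m\times n}$ by
\begin{gather*}
A_{kl}=z_{i_kj_l}\,I(\text{pivot $l$ is live just after pivot $k$}),\\
H_{il}=z_{ij_l}\,I(\text{pivot $l$ is live at the end}),\qquad P_{ki}=I(i=i_k).
\end{gather*}
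The matrix $A$ is lower triangular, and its diagonal entries $z_{i_kj_k}$ are almost surely nonzero. Let $\eta_l$ be the value assigned by pivot $l$. Up to terms that do not involve $y$, we have $A\eta=Py$, and the final residual vector is $r=y-H\eta$. So for fixed $X$, the vector $r$ is affine in $y$ with Jacobian
\[
\Phi=I_n-HA^{-1}P .
\]
For a set $N$ of rows, Sylvester's determinant identity gives
\[
\det\Phi_{NN}=\frac{\Pi_N}{\det A},\qquad\Pi_N=\det(A-P_{\cdot N}H_{N\cdot}),
\]
where both determinants on the right are one if $m=0$. Note that $\Pi_N$ depends on $N$ only through $N\cap\mathcal P$. Each entry in column $l$ of $A-P_{\cdot N}H_{N\cdot}$ is $0$ or $\pm z_{i_kj_l}$. So $\Pi_N$ is an integer polynomial in the $x_{ij}$, of total degree at most $T$ and degree at most $K$ in each variable.

\emph{Step 2: deleting at most one row makes $\Pi_N$ nonzero.} Evaluate at the point where all $x_{ij}=1$. There $\det A=1$ and all rows of $H$ are equal. Hence $\Phi=I_n-\mathbf 1u^\top$ for some vector $u$, and
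\[
\Pi_N=1-\sum_{i\in N}u_i .
\]
If this vanishes for $N=\{1,\ldots,n\}$, then some $u_i$ is nonzero, and deleting that row gives a nonzero value. We can thus fix a set $N$, depending only on the program and omitting at most one row, for which $\Pi_N$ is a nonzero polynomial.

By Lemma~\ref{lem:poly}, $\PP(|\Pi_N|\le e^{-2Kv})\le(1+4\kappa)^Te^{-v}$ for $v>0$. Take $v=CTL$, and note that $|\det A|\le e^{TL}$ on \eqref{basic}. With high probability, $X$ is then such that every program satisfies
\begin{equation}\label{jac}
|\det\Phi_{NN}|\ge e^{-CKTL}.
\end{equation}

\emph{Step 3: counting small residuals.} Condition on an $X$ satisfying \eqref{jac} and the first bound in \eqref{basic}. Suppose the program stays in $\cB$. Each row of $\mathcal P$ has residual zero at some point of $\cB$, so its final residual satisfies $|r_i|\le2R\|z_i\|\le e^{2L}$.

Fix $b$ and a set $E\subset N$ of $q$ rows, and let $N'=E\cup(N\cap\mathcal P)$. Then $\det\Phi_{N'N'}=\det\Phi_{NN}$. Given the responses outside $N'$, the vector $r_{N'}$ therefore has density at most $\kappa^{q+T}e^{CKTL}$. So the probability that the program stays in $\cB$ and ends with $|r_i|\le\gamma_b$ for all $i\in E$ is at most $(2\kappa\gamma_b)^qe^{CKTL}$.

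Sum over programs and over the at most $n^q$ sets $E$. Since $2n\kappa\gamma_b\le e^{-B_b/2}$, the total is at most $\exp(C'KTL-qB_b/2)$ for a constant $C'$. Take $Q\ge4C'KTL$ and $q=\lfloor Q/B_b\rfloor+1$. Then, outside an event of probability $e^{-Q/4}$, fewer than $q$ rows of $N$ have $|r_i|\le\gamma_b$, and so at most $1+Q/B_b$ rows do in all.

Let $b_*$ be the first $b$ with $B_b>Q$. A union bound over $b\le b_*$ finishes the proof, since at level $b_*$ the count is already at most one. \qed

\subsubsection*{Proof of Proposition~\ref{prop:score}.}

Let $\Xi^\pm(\varphi)\in\R^m$ be the sum of $\xi^\pm(\varphi)$ over the $n$ observations. By \eqref{decomp}, the vector to be bounded equals
\[
\frac1n\Xi^+(\psi)+\frac1n\Xi^-(\psi)+U\Gamma^{-1}\{G_J(\theta^0)-G_J(\theta^m)\}.
\]
The last term has norm at most $CL(\|\delta\|+t_d)$ by Lemma~\ref{lem:incr} and \eqref{trunc}. The first two terms are treated alike, and we drop the sign.

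Let $b_*$ be as in the preceding proof. Since $K,d\le n$, we have $b_*\le CL$. Define the Huber scores
\[
\psi_b(u)=\tau-\tfrac12+\tfrac12\max\{-1,\min(1,u/\gamma_b)\},
\]
and put $\varphi_0=\psi_0$ and $\varphi_b=\psi_b-\psi_{b-1}$ for $b\ge1$. Each $\varphi_b$ is bounded by one and is $\gamma_b^{-1}$-Lipschitz. For $b\ge1$ it vanishes outside $[-\gamma_{b-1},\gamma_{b-1}]$. By linearity,
\begin{equation}\label{tele}
\Xi(\psi)=\sum_{b=0}^{b_*}\Xi(\varphi_b)+\Xi(\psi-\psi_{b_*}).
\end{equation}

On \eqref{basic}, every entry of $Uv$ and $(\Gamma-U)v$ is at most $\kappa\|v\|\le C\sqrt{dL}$ in absolute value, for every observation. At a dispersed point, $\psi-\psi_{b_*}$ is nonzero on at most one residual. So at most two rows contribute to each coordinate of the last term of \eqref{tele}, and its norm is at most $Cd\sqrt L$.

Now fix $b\le b_*$ and a nonrandom staircase, and let $\nu_b=\int\PP_u(W\ne0)\,du$ for $\varphi=\varphi_b$. If $b\ge1$, then $W\neq0$ requires $|r^k|\le\gamma_0$ for some $k$. Hence $\nu_b\le2(d+1)\gamma_0\le1/n$. If $b=0$, then $W\ne0$ requires $|u|\le\gamma_0+\max_k|r^k-u|$. Here $r^k-u$ is, up to sign, a partial sum of the $\delta_lx_{j_l}$. The expected maximum is at most $C\|\delta\|$ by Doob's inequality, preceded in the Gaussian case by the Sudakov--Fernique comparison with a walk with independent steps. Hence $\nu_0\le2\gamma_0+C\|\delta\|$.

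For a unit vector $\alpha$ we have $\sum_iV_i\le\max_k\sum_iW_{ik}^2$. So \eqref{mgf} and Markov's inequality show that, for fixed $\mu>0$ and with probability at least $1-e^{-H}$,
\[
\alpha^\top\Xi(\varphi_b)\le CL^2\mu\max_k\sum_iW_{ik}^2+\frac{n\kappa\nu_b+H}{\mu}.
\]
Take $H=CdB_b$, and take $\mu=\mu_b$, where $\mu_0=1/L$ and $\mu_b=(B_b/L)\sqrt{d/Q}$ for $b\ge1$. Apply a union bound over $b$, over all $\gamma_b$-rounded staircases, and over a $1/2$-net of the unit sphere with at most $5^d$ points. Rounding changes each $W_{ik}$ by at most $2\gamma_b$, and so changes $\Xi(\varphi_b)$ by at most one. With high probability, all staircases and all $b\le b_*$ therefore satisfy
\begin{equation}\label{level}
\|\Xi(\varphi_b)\|\le CL^2\mu_bN_b+\frac{C\{n\|\delta\|I(b=0)+dB_b\}}{\mu_b}+1,\qquad N_b=1+\max_k\sum_iW_{ik}^2 .
\end{equation}

Lemma~\ref{lem:incr} gives $N_0\le Cn(\|\delta\|+t_d)$, so $\|\Xi(\varphi_0)\|\le CLn(\|\delta\|+t_d)$. For $1\le b\le b_*$, dispersion and $B_{b-1}\le Q$ give $N_b\le CQ/B_b$. Then \eqref{level} gives $\|\Xi(\varphi_b)\|\le CL\sqrt{dQ}$. Summing in \eqref{tele},
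\[
\frac1n\|\Xi(\psi)\|\le CL(\|\delta\|+t_d)+\frac{CL^2\sqrt{dQ}}{n}\le C(L\|\delta\|+\zeta_d).
\]
This proves the proposition. \qed

\subsubsection*{Proof of Proposition~\ref{prop:decr}.}

Fix a $\gamma_0$-rounded staircase with $\delta\ne0$, and for one observation let $Y=\sum_k\chi(r^{k-1},r^k)$. Since $\int\chi(u,u-u')\,du=u'^2/4$, condition (A2) gives
\[
\E Y\ge\sum_k\frac{\delta_k^2}{4}\,\E\Big[x_{j_k}^2f_0\big(|z^\top(\theta^{k-1}-\theta^*)|+|\delta_kx_{j_k}|\big)\Big]\ge c\|\delta\|^2 .
\]
The last step uses $\|\theta^{k-1}-\theta^*\|\le R+1$ and $|\delta_k|\le2R+2$.

For every subgradient $u$ of $\rho_\tau$ at $r^k$,
\begin{equation}\label{chi}
\chi(r^{k-1},r^k)\le\rho_\tau(r^{k-1})-\rho_\tau(r^k)-u\,\delta_kx_{j_k}.
\end{equation}
Indeed, the right side is nonnegative by convexity, and it equals $|r^{k-1}|$ when the two residuals have opposite signs. Sum \eqref{chi} over $k$ with $u=\psi(r^k)$, and apply \eqref{decomp}. This gives
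\[
Y\le|\delta^\top\xi^+(\psi)|+|\delta^\top\xi^-(\psi)|+\big(|\delta^\top x_J|+|\delta^\top Uv|\big)I(|r^0|\le|\delta^\top x_J|).
\]
For $\varphi=\psi$ we have $\int\E_u^+(W_k^+)^2\,du=\E|\sum_{l\le k}\delta_lx_{j_l}|\le C\|\delta\|$, and likewise for the minus sign. By \eqref{second}, the first two terms have second moments at most $CL^2\|\delta\|^3$. So does the third, by conditioning on $x$ and using \eqref{trunc}. Hence $\E Y^2\le CL^2\|\delta\|^3$.

By (T3), $\E_nY\ge c\|\delta\|^2$ except with probability $\exp(-cn\|\delta\|/L^2)$. This permits a union bound over all rounded staircases with $\|\delta\|\ge CL^2t_d$. For the other rounded staircases the claim is trivial. Finally, $\chi$ is $1$-Lipschitz in each argument, so rounding changes $\E_nY$ by at most $2d\gamma_0^2\le t_d^2$. It changes $\|\delta\|$ by at most $t_d$. \qed

\subsubsection*{Preliminaries for Theorems~\ref{thm:unpen}, \ref{thm:path} and \ref{thm:qicd}.}

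We first choose $R$. Write $h=\theta-\theta^*$ and $t=\|h\|$. By \eqref{basic} and \eqref{rsc} at $\theta^*$, there are constants $c_0,C_0$ not depending on $R$ such that
\begin{equation}\label{growth}
\ell(\theta)-\ell(\theta^*)\ge c_0\min(t,t^2)-C_0\sqrt{L/n}\,\|h\|_1-C_0t_d^2\qquad\text{for all }\theta .
\end{equation}
In the setting of Theorem~\ref{thm:unpen}, where $\lambda=0$, use $\|h\|_1\le t\sqrt{p+1}$. In that of Theorem~\ref{thm:path}, use $\|h\|_1\le t+\|\beta\|_1+\kappa\sqrt s$ and $\lambda\ge C_0\sqrt{L/n}$. In both cases the sample size condition gives
\[
F_\lambda(\theta)-\ell(\theta^*)\ge c_0t/2-1\qquad\text{when }t\ge1 .
\]

With high probability, the initial objective value is at most $\ell(\theta^*)+C$, with $C$ not depending on $R$. In Theorem~\ref{thm:unpen} this holds because the matrix with rows $z_i^\top$ has norm at most $C\sqrt n$. In Theorem~\ref{thm:path} the initial value is at most $\ell(0)\le\ell(\theta^*)+n^{-1}\sum_i|z_i^\top\theta^*|$. Neither an exact update nor a decrease of $\lambda$ raises the objective. So we can fix a constant $R\geq2\kappa$ such that, throughout both algorithms, the sublevel set of the current objective at the current iterate lies in $\cB$.

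Next let $\lambda_*=C_1\sqrt{L/n}$. We take $C_1\ge1$ so large that $\|G(\theta^*)\|_\infty\le\lambda_*/8$ and that the coefficients of the $\ell_1$ norms in \eqref{rsc2} and \eqref{growth} are at most $\lambda_*/4$. The rest of the argument is deterministic, on the intersection of the events above. We assume $K\ge L^3$.

\begin{lemma}\label{lem:sweep}
Consider a sweep for $F_w$, or an initial part of one, whose iterates are $Q$-dispersed and lie in $\cB$. Let $\theta^0$ be the iterate after the intercept update, and let $\theta^+$ be the last iterate. Let $J$ be a set of at most $d$ slopes that contains the nonzero slopes of both. Let $J'$ be the set of coordinates in $J\cup\{0\}$ that have been updated. Then there are $\sigma_j\in\partial|\theta_j^+|$ such that $g=(w_j\sigma_j-G_j(\theta^+))_{j\in J'}$ satisfies
\begin{equation}\label{subgrad}
\|g\|\le C(L\|\theta^+-\theta^0\|+\zeta_d),\qquad\|g\|^2\le C\big[L^2\{F_w(\theta^0)-F_w(\theta^+)\}+\zeta_d^2\big].
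\end{equation}
\end{lemma}

\begin{proof}
Slopes outside $J$ have not moved. List $J$ in the order of updating, with any slopes not yet updated placed last. The iterates then form a staircase with $\theta^m=\theta^+$ and $\|\delta\|=\|\theta^+-\theta^0\|$.

Let $\theta$ be the iterate just after coordinate $j\in J'$ is updated, so that $\theta_j=\theta_j^+$. By optimality there are $u_i\in\partial\rho_\tau(r_i(\theta))$ and $\sigma_j\in\partial|\theta_j^+|$ with
\begin{equation}\label{kkt}
\frac1n\sum_iz_{ij}u_i=w_j\sigma_j .
\end{equation}
At most one residual of $\theta$ is zero, so $|w_j\sigma_j-G_j(\theta)|\le C\sqrt L/n$. The first bound now follows from Proposition~\ref{prop:score} for the slopes and Lemma~\ref{lem:incr} for the intercept.

By \eqref{kkt}, \eqref{chi} and convexity of the penalty,
\[
F_w(\theta^{k-1})-F_w(\theta^k)\ge\frac1n\sum_i\chi(r_i^{k-1},r_i^k).
\]
Proposition~\ref{prop:decr} then gives $\|\delta\|^2\le C\{F_w(\theta^0)-F_w(\theta^+)\}+CL^4t_d^2$. Since $L^3t_d\le\zeta_d$, the second bound follows from the first.
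\end{proof}

\begin{lemma}\label{lem:contract}
Consider $CL^3$ consecutive complete sweeps for $F_w$, from a point whose sublevel set lies in $\cB$. Suppose that each satisfies the conditions of Lemma~\ref{lem:sweep} with a set $J$ such that
\begin{equation}\label{slack}
w_j-|G_j(\theta^+)|\ge\lambda_*/4\qquad\text{for every slope }j\notin J .
\end{equation}
Let $\theta$ be any point where $F_w$ is no larger than at the last iterate. Then $F_w(\theta)-\min F_w\le C\zeta_d^2$, and $\theta$ is within $C\zeta_d$ of every minimizer of $F_w$.
\end{lemma}

\begin{proof}
For a complete sweep, $J'=J\cup\{0\}$. If $\theta^++\Delta\in\cB$, then \eqref{slack}, \eqref{rsc2} and $t_d\le\zeta_d$ give
\begin{align}
F_w(\theta^++\Delta)-F_w(\theta^+)&\ge D(\theta^++\Delta,\theta^+)+g^\top\Delta_{J'}+\frac{\lambda_*}{4}\sum_{j\notin J'}|\Delta_j|\notag\\
&\ge c\|\Delta\|^2-C(\|g\|^2+\zeta_d^2).\label{eb}
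\end{align}
Let $\gap$ and $\gap^+$ be the values of $F_w-\min F_w$ before and after the sweep. All minimizers lie in $\cB$. So \eqref{eb} and the two bounds in \eqref{subgrad} give
\[
\gap^+\le C(L^2+\zeta_d^2)\le e^{CL},\qquad\gap^+\le C\{L^2(\gap-\gap^+)+\zeta_d^2\}.
\]
If $L^2(\gap-\gap^+)>\zeta_d^2$, then $\gap>n^{-2}$ and $\gap^+\le(1-c/L^2)\gap$. This cannot happen in $CL^3$ consecutive sweeps. So some sweep has $L^2(\gap-\gap^+)\le\zeta_d^2$, and hence $\|g\|\le C\zeta_d$.

For that sweep, \eqref{eb} shows that $\gap^+\le C\zeta_d^2$, and that every point where $F_w$ is at most $F_w(\theta^+)$ is within $C\zeta_d$ of $\theta^+$. This includes $\theta$ and all minimizers.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:unpen}.}

Take $d=p$ and $K=\lceil CL^3\rceil$. The iterates stay in $\cB$, so those in the first $K$ sweeps are $Q$-dispersed by Proposition~\ref{prop:disp}. Apply Lemma~\ref{lem:contract} with $w=0$ and $J=\{1,\ldots,p\}$, for which \eqref{slack} is vacuous. Here $\zeta_d\le CpL^{11/2}/n$. \qed

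\subsubsection*{Proof of Theorem~\ref{thm:path}.}

Let $\bar s=\lceil C_2sL^2\rceil$ and $d=4\bar s$, where $C_2\ge2$ is chosen in Steps 2 and 3. The starting point is one pivot away from the origin. We therefore apply Section~\ref{sec:key} with $K+1$ in place of $K$, and then $\zeta_d\le C\zeta$. The constant in the sample size condition is chosen last. It makes $\zeta_d/\sqrt{sL/n}$ as small as we wish, and in particular $t_d\le\zeta_d\le\lambda_*\sqrt s$.

\emph{Step 1: localization.} For $\lambda\ge\lambda_*$, call $w$ \emph{$\lambda$-admissible} if $0\le w_j\le\lambda$ for all $j$, and $w_j\ge\lambda/2$ outside a set $S'\supset S$ with $|S'|\le2s$. The lasso weights are admissible with $S'=S$. For admissible weights,
\[
\sum_jw_j(|\theta_j|-|\theta_j^*|)\ge\frac\lambda2\|h\|_1-\frac{3\lambda}{2}\|h_{S'}\|_1 ,
\]
so \eqref{growth} gives
\begin{equation}\label{loc}
F_w(\theta)-F_w(\theta^*)\ge c_0\min(t,t^2)+\frac\lambda4\|h\|_1-3\lambda\sqrt s\,t-C_0t_d^2 .
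\end{equation}
On $\cB$ we have $\min(t,t^2)\ge t^2/R$. So for each $A\ge1$ there is a constant $C(A)$ such that, for $\theta\in\cB$,
\begin{equation}\label{loc2}
F_w(\theta)\le F_w(\theta^*)+A\lambda^2s\quad\Longrightarrow\quad\|h\|\le C(A)\lambda\sqrt s,\quad\|h\|_1\le C(A)\lambda s .
\end{equation}

Put $A_0=4\{1+C(1)\}$. A \emph{stage} is a block of at least $CL^3$ sweeps with fixed $\lambda$-admissible weights. Call it \emph{well started} if:
\begin{enumerate}[(a)]
\item every earlier sweep stayed in $\cB$ and made at most $d+1$ moves;
\item its starting point has at most $\bar s$ nonzero slopes;
\item at its starting point $F_w\le F_w(\theta^*)+A_0\lambda^2s$, and the sublevel set of that point lies in $\cB$.
\end{enumerate}
By \eqref{loc2}, the whole sublevel set is then within $C\lambda\sqrt s$ of $\theta^*$.

\emph{Step 2: a well started stage stays sparse.} We use induction over its sweeps. Suppose a sweep begins with at most $\bar s$ nonzero slopes. Let $V$ be the set of slopes that have been updated in this sweep and are nonzero. Follow the sweep until $|V|=\bar s$ or until it ends, and let $\theta^+$ be the last iterate.

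At most $2\bar s$ slopes have moved, so all iterates so far are $Q$-dispersed by Proposition~\ref{prop:disp}. Apply Lemma~\ref{lem:sweep} with $J=V\cup\supp\beta^0$, where $\beta^0$ is the slope vector of $\theta^0$. For $j\in V\setminus S'$ we have $|\sigma_j|=1$, so $|w_j\sigma_j-G_j(\theta^*)|\ge\lambda/4$. By \eqref{subgrad} and Lemma~\ref{lem:incr},
\[
\frac\lambda4|V\setminus S'|^{1/2}\le\|g\|+\|G_V(\theta^+)-G_V(\theta^*)\|\le CL\lambda\sqrt s .
\]
The constant here does not depend on $C_2$. For large $C_2$ we get $|V|<\bar s$. So the sweep was completed, made at most $d+1$ moves, and ended with fewer than $\bar s$ nonzero slopes. Each of its iterates has at most $2\bar s$ nonzero slopes.

\emph{Step 3: a well started stage is accurate.} At the end of a sweep, let $V'=\{j\ge1:|G_j(\theta^+)|>\lambda/4\}$. If $|V'|\ge\bar s$, then Lemma~\ref{lem:incr}, applied to $\bar s$ of these coordinates, gives $\lambda\sqrt{\bar s}/8\le C\lambda\sqrt s$. This is false for large $C_2$. Hence
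\[
J=V\cup\supp\beta^0\cup V'\cup(S'\setminus\{0\})
\]
has at most $d$ elements, and it satisfies \eqref{slack}. So Lemma~\ref{lem:contract} applies to the stage. In particular, its output $\widetilde\theta$ satisfies
\begin{equation}\label{out}
F_w(\widetilde\theta)\le F_w(\theta^*)+C\zeta_d^2\le F_w(\theta^*)+\lambda^2s .
\end{equation}

\emph{Step 4: passing to the next stage.} Let $w'$ be $\lambda'$-admissible, with $\lambda/2\le\lambda'\le\lambda$. Then $|w'_j-w_j|\le\lambda$ for all $j$. By \eqref{out} and \eqref{loc2} with $A=1$,
\begin{equation}\label{next}
F_{w'}(\widetilde\theta)-F_{w'}(\theta^*)\le\lambda^2s+\lambda\|\widetilde\theta-\theta^*\|_1\le\{1+C(1)\}\lambda^2s\le A_0\lambda'^2s .
\end{equation}
Along the lasso path, all sublevel sets lie in $\cB$ by the choice of $R$. The first stage starts at a minimizer, so it is well started. By Step 2 and \eqref{next}, so is every later stage. Part (i) now follows from Step 2, part (ii) from Step 3, and part (iii) from Step 1. The last two apply to the entire sublevel set of the output, which proves the final assertion. \qed

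\subsubsection*{Proof of Theorem~\ref{thm:qicd}.}

We continue the induction of the preceding proof. Let $\theta'$ be the output of the last completed stage, and put $t'=\|\theta'-\theta^*\|$. By \eqref{out} and \eqref{loc2}, $t'\le C(1)\lambda\sqrt s$. Let
\[
w_j=p'_\lambda(|\beta'_j|),\qquad S'=S\cup\{j:|\beta'_j|>a\lambda/2\}.
\]
Then $|S'\setminus S|\le4t'^2/(a\lambda)^2\le s$ when $a\ge2C(1)$, so $w$ is $\lambda$-admissible.

By \eqref{next}, $F_w(\theta')\le F_w(\theta^*)+A_0\lambda^2s$. Since $\lambda\sqrt s\le c$, inequality \eqref{loc} shows that every point satisfying this bound is within distance one of $\theta^*$, and so lies in $\cB$. The new stage is therefore well started, and its output $\theta$ satisfies \eqref{out}.

Let $t=\|\theta-\theta^*\|$. Apply \eqref{rsc2} at $\theta^*$ with $J=S'$. Outside $S'$ we have $w_j-|G_j(\theta^*)|\ge\lambda/4$, which absorbs the $\ell_1$ term. Hence
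\[
C\zeta_d^2\ge F_w(\theta)-F_w(\theta^*)\ge ct^2-(\|G_{S'}(\theta^*)\|+\|w_S\|)\,t-Ct_d^2 .
\]
The bound on $|S'\setminus S|$ gives $\|G_{S'\setminus S}(\theta^*)\|\le t'/(4a)$. For a slope $j\in S$, the weight $w_j$ is positive only if $|\beta_j'-\beta_j^*|>a\lambda$, so $\|w_S\|\le t'/a$. For $a\ge C$ we obtain
\[
t\le C(\|G_S(\theta^*)\|+\zeta_d)+t'/2 .
\]
After $CL$ majorization steps, the contribution of the initial error is below $\zeta_d$. \qed

\begin{thebibliography}{99}\small

\bibitem[Belloni and Chernozhukov(2011)]{bc}
Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. \emph{Ann. Statist.} 39, 82--130.

\bibitem[Boucheron et~al.(2013)]{blm}
Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Carbery and Wright(2001)]{cw}
Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8, 233--248.

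\bibitem[Chen et~al.(2026)]{cftz}
Chen, X., Fu, O., Tu, J. and Zhang, Y. (2026). Subgradient methods for nonsmooth sample average approximation. arXiv:2611.02534.

\bibitem[Edgeworth(1888)]{edge}
Edgeworth, F.~Y. (1888). On a new method of reducing observations relating to several quantities. \emph{Philosophical Magazine} 25, 184--191.

\bibitem[Etscheid and R\"oglin(2017)]{er}
Etscheid, M. and R\"oglin, H. (2017). Smoothed analysis of local search for the maximum-cut problem. \emph{ACM Trans. Algorithms} 13(2).

\bibitem[Fan et~al.(2018)]{flsz}
Fan, J., Liu, H., Sun, Q. and Zhang, T. (2018). I-LAMM for sparse learning: Simultaneous control of algorithmic complexity and statistical error. \emph{Ann. Statist.} 46, 814--841.

\bibitem[Friedman et~al.(2007)]{fhht}
Friedman, J., Hastie, T., H\"ofling, H. and Tibshirani, R. (2007). Pathwise coordinate optimization. \emph{Ann. Appl. Statist.} 1, 302--332.

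\bibitem[Kim and Basu(2025)]{kimb}
Kim, S. and Basu, S. (2025). A pathwise coordinate descent algorithm for LASSO penalized quantile regression. arXiv:2502.12363.

\bibitem[Koenker and Bassett(1978)]{kb}
Koenker, R. and Bassett, G. (1978). Regression quantiles. \emph{Econometrica} 46, 33--50.

\bibitem[Li and Arce(2004)]{la}
Li, Y. and Arce, G.~R. (2004). A maximum likelihood approach to least absolute deviation regression. \emph{EURASIP J. Appl. Signal Process.} 2004(12), 1762--1769.

\bibitem[Luo and Tseng(1992)]{lt}
Luo, Z.-Q. and Tseng, P. (1992). On the convergence of the coordinate descent method for convex differentiable minimization. \emph{J. Optim. Theory Appl.} 72, 7--35.

\bibitem[Lyons and Zheng(1988)]{lz}
Lyons, T.~J. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque} 157--158, 249--271.

\bibitem[Naik and Kundu(2026)]{nk}
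Naik, Z. and Kundu, D. (2026). Coordinate descent algorithm for least absolute deviations regression. arXiv:2603.19336.

\bibitem[Peng and Wang(2015)]{pw}
Peng, B. and Wang, L. (2015). An iterative coordinate descent algorithm for high-dimensional nonconvex penalized quantile regression. \emph{J. Comput. Graph. Statist.} 24, 676--694.

\bibitem[Sun and Hong(2015)]{sh}
Sun, R. and Hong, M. (2015). Improved iteration complexity bounds of cyclic block coordinate descent for convex problems. \emph{Advances in Neural Information Processing Systems} 28.

\bibitem[Tan et~al.(2022)]{twz}
Tan, K.~M., Wang, L. and Zhou, W.-X. (2022). High-dimensional quantile regression: Convolution smoothing and concave regularization. \emph{J. R. Stat. Soc. B} 84, 205--233.

\bibitem[Tseng(2001)]{tseng}
Tseng, P. (2001). Convergence of a block coordinate descent method for nondifferentiable minimization. \emph{J. Optim. Theory Appl.} 109, 475--494.

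\bibitem[Vershynin(2018)]{versh}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem[Wu and Lange(2008)]{wl}
Wu, T.~T. and Lange, K. (2008). Coordinate descent algorithms for lasso penalized regression. \emph{Ann. Appl. Statist.} 2, 224--244.

\bibitem[Yi and Huang(2017)]{yh}
Yi, C. and Huang, J. (2017). Semismooth Newton coordinate descent algorithm for elastic-net penalized Huber loss regression and quantile regression. \emph{J. Comput. Graph. Statist.} 26, 547--557. arXiv:1509.02957.

\bibitem[Zhang(2010)]{zhang}
Zhang, T. (2010). Analysis of multi-stage convex relaxation for sparse regularization. \emph{J. Mach. Learn. Res.} 11, 1081--1107.

\bibitem[Zhao et~al.(2018)]{zlz}
Zhao, T., Liu, H. and Zhang, T. (2018). Pathwise coordinate optimization for sparse learning: Algorithm and theory. \emph{Ann. Statist.} 46, 180--218.

\end{thebibliography}
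\end{document}
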